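\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\Alph{subsection}}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\T}{^{\top}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\wn}[1]{[\![#1]\!]_l}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Newton Step per Sample Suffices for\\
Constrained Linear MPC with Preview}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one full Newton step per sampling instant gives exact constraint
satisfaction and nearly optimal performance in linear model predictive control,
however fast the problem data vary, provided that they are known over the
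prediction horizon. The parameters of relaxed logarithmic barrier functions are
made to grow along the horizon, so that the receding horizon shift acts as a
path-following step. We assume bounded data, convex quadratic or linear costs,
polytopic constraints, uniform stabilizability, and the existence of a uniformly
strictly feasible trajectory, which the controller need not know. After a
start-up of one Newton step per stage of the horizon, the closed loop satisfies
all state and input constraints, tolerates unpredicted disturbances up to a small
multiple of the barrier weight $\varepsilon$, and has a long-run average cost
within $O(\varepsilon)$ of the clairvoyant optimum. The required horizon is
$O(\varepsilon^{-1}\ln(1/\varepsilon))$ in general,
$O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ for strongly convex costs, and
$O(\ln(1/\varepsilon))$ if, in addition, the optimum satisfies a regularity
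condition. Up to the logarithm, no controller can improve the first two bounds in
the worst case, whatever its computing power.
\end{abstract}

\section{Introduction}

Model predictive control (MPC) handles constraints by solving an optimal control
problem at every sampling instant. Most of its theory assumes that this problem
is solved exactly, whereas fast implementations stop after a few iterations,
often after one~\cite{wang,diehl}. Barrier function based MPC~\cite{wills}
narrows this gap by building the interior-point reformulation into the
controller. Feller and Ebenbauer~\cite{fe} replaced the logarithm by a globally
defined relaxation~\cite{hauser} and obtained stabilizing inputs as minimizers of
smooth, strongly convex functions. They left open the analysis of closed-loop
performance, less conservative constraint guarantees, and algorithms tailored to
the relaxation. These problems lead to a single question. Can a controller that
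performs one Newton step per sample, and hence solves only one
\emph{unconstrained} linear-quadratic problem, respect hard constraints and
perform nearly optimally?

For a fixed setpoint and fixed constraints, one iteration per sample gives
stability, and also constraint satisfaction if the optimizer is initialized
accurately enough~\cite{fe17}. The difficulty arises when references, prices, or
constraints keep changing, since the warm start may then never be accurate.
Real-time iteration schemes require consecutive problems to be
close~\cite{diehl,zavala}. Other guarantees require sufficiently many iterations
per sample~\cite{liao}, a number of iterations that grows with the
horizon~\cite{wu}, or a governor that slows down the reference~\cite{leung}.
Performance bounds for constrained time-varying MPC such as~\cite{lin} assume
exact solutions and regular active constraints.

In this paper, we answer the question affirmatively for linear time-varying
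systems whose data are known $N$ steps ahead. The data must be bounded, uniformly
stabilizable, and uniformly strictly feasible, but they may change arbitrarily
from one stage to the next. A stage enters the far end of the horizon with a
barrier so strongly relaxed that it hardly disturbs the current plan, even if the
plan violates its constraints. As the stage moves towards the present, its
barrier is sharpened by a fixed factor per sample until it reaches its final
shape. The Newton steps of successive samples thus perform a complete
interior-point solve for each stage before its input is applied. We prove exact
constraint satisfaction (Theorem~\ref{thm:feas}) and a performance bound
(Theorem~\ref{thm:perf}) which, up to logarithms, matches what unlimited
computation could achieve in the worst case (Proposition~\ref{prop:lower}). No
terminal set, terminal cost, line search, or feasible initial guess is used.

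Several ingredients have precedents. That a stage benefits from all iterations
performed while it is in the horizon was exploited by Na and
Anitescu~\cite{na} for Newton steps, locally and with equality constraints only,
and by Li, Chen, and Li~\cite{li} for gradient steps without constraints.
Barriers and tightenings that vary along the horizon appear
in~\cite{zanelli,baumgaertner}. Computation can also be saved by spreading a
conventional solve over many samples~\cite{yang}, whereas here every input comes
from a plan updated with the current state and the newest data. Our proofs
combine the local norms of interior-point theory~\cite{nesterov} with weighted
estimates of the kind used for exponential decay of
sensitivity~\cite{gruene,shin}.

We write $|\cdot|$ for the Euclidean and the spectral norm, $C^i$ and $v^i$ for
the $i$-th row or element, and $\tau_+=\max\{\tau,0\}$. Vector inequalities are
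understood elementwise.

\section{Problem Setup}

We consider the system
\begin{equation}\label{eq:sys}
x(k+1)=A_kx(k)+B_ku(k)+v_k+w(k),\qquad k\ge0,
\end{equation}
with a predictable forcing $v_k$ and an unpredictable disturbance $w(k)$. Put
$z=(x,u)$, $F_k=[A_k\ B_k]$, and $E=[I\ 0]$. The constraints and the stage cost
are
\[
s_k(z):=d_k-C_kz\ge0,\qquad \ell_k(z)=\tfrac12z\T Q_kz+g_k\T z,
\]
where $s_k(z)\in\mathbb R^q$ is the vector of slacks and $Q_k\succeq0$. At time
$t$, the controller knows $x(t)$ and the data $F_k,v_k,C_k,d_k,Q_k,g_k$ of the
stages $k<t+N$. A sequence $(z_k)$ is a \emph{nominal trajectory} if
$Ez_{k+1}=F_kz_k+v_k$, and it is \emph{homogeneous} if $Ez_{k+1}=F_kz_k$.

\begin{ass}\label{ass:main}
There are $M\ge1$ and $\gamma\in(0,1)$ such that the following holds for all
$k\geq0$.
\begin{itemize}
\item[\textbf{A1}:] All data have norm at most $M$, the rows of $C_k$ come in
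pairs of opposite sign, and $|C_kz|\ge|z|/M$ for all $z$.
\item[\textbf{A2}:] For each $\xi$ there is a homogeneous sequence
$(e_j)_{j\ge k}$ with $Ee_k=\xi$ and $|e_j|\le M\gamma^{j-k}|\xi|$.
\item[\textbf{A3}:] There is a nominal trajectory $\bar z$ with $E\bar z_0=x(0)$
all of whose slacks are at least $1/M$.
\end{itemize}
\end{ass}
Condition A2 is uniform stabilizability. The pairing in A1 can be achieved for
any polytope by adding redundant bounds. The trajectory $\bar z$ occurs only in
the analysis. Assumption~\ref{ass:main} is in force throughout, while the next
condition is needed only for the fastest rate.

\begin{ass}[Regular optimum]\label{ass:reg}
There are a nominal trajectory $z^*$ with $Ez_0^*=x(0)$ and multipliers
$\lambda_k^*,\mu_k^*$ of norm at most $M$ such that
\[
\nabla\ell_k(z_k^*)+C_k\T\mu_k^*=E\T\lambda_k^*-F_k\T\lambda_{k+1}^*,
\qquad 0\le\mu_k^*\perp s_k(z_k^*)\ge0 .
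\]
Moreover, there is an integer $1\le\nu\le M$ with the following property. For all
$k\ge\nu$ and all $\xi$, there are $e_{k-\nu},\dots,e_{k+\nu-1}$ of norm at most
$M|\xi|$ with $Ee_{k-\nu}=0$ and $F_{k+\nu-1}e_{k+\nu-1}=0$ which are homogeneous
except for the jump $Ee_k=F_{k-1}e_{k-1}+\xi$, and which satisfy $C_j^ie_j=0$
whenever $s_j^i(z_j^*)\le1/M$.
\end{ass}
In words, a state jump announced $\nu$ steps ahead can be cancelled without
moving the nearly active constraints. Strict complementarity is not required. We
distinguish three cases, each with an exponent $\kappa$:
\begin{itemize}
\item[\textbf{P1}:] no further assumption, $\kappa=1$;
\item[\textbf{P2}:] $Q_k\succeq I/M$ for all $k$, $\kappa=1/2$;
\item[\textbf{P3}:] $Q_k\succeq I/M$ for all $k$ and Assumption~\ref{ass:reg}
holds, $\kappa=0$.
\end{itemize}
Performance is measured by the regret
$\mathcal R_T=\sum_{k=0}^{T-1}\ell_k(z(k))-J_T^*$. Here $J_T^*$ is the least cost
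of a feasible $T$-step solution of~\eqref{eq:sys} from $x(0)$, chosen with full
knowledge of all data and of $w$.

Below, $K$ and $c$ are positive constants that depend only on $M,\gamma,q$ and
may change from line to line. The design parameter $\theta\in(0,1/4]$ is assumed
to lie below a threshold depending only on $M,\gamma,q$, which we lower finitely
many times. The constants $K$ and $c$ never depend on $\theta$. Constants that
also depend on $\theta$ are written $K_\theta$.

\section{Preliminary Results}

\subsection{Relaxed Barrier Functions and Local Norms}

The quadratically relaxed barrier of~\cite{hauser,fe} is
$\hat B(s;\delta)=b(s/\delta)-\ln\delta$, where $b(y)=-\ln y$ for $y>1$ and
$b(y)=\frac12((y-2)^2-1)$ for $y\le1$. Note that $b''(y)=\max\{1,y\}^{-2}$. We
tie the barrier weight to the relaxation parameter by choosing it as
$\delta/\theta$. After multiplication by $\theta$, the stage cost becomes
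\[
f_k(z;\delta)=\theta\ell_k(z)+\delta\sum_{i=1}^q\hat B(s_k^i(z);\delta),
\qquad 0<\delta\le2/\theta .
\]
In this subsection we drop the index $k$. With $y^i=s^i(z)/\delta$ and
$\mu^i=-b'(y^i)\ge\sqrt{b''(y^i)}$, we have
\[
\nabla f=\theta\nabla\ell+C\T\mu,\qquad
W:=\delta\nabla^2f=\theta\delta Q+C\T\mathrm{diag}(b''(y^i))\,C .
\]
Steps $\zeta$ and residuals $\rho$ are measured in the local norms
\[
\|\zeta\|=\delta^{-1}(\zeta\T W\zeta)^{1/2},\qquad
\|\rho\|_*=(\rho\T W^{-1}\rho)^{1/2}.
\]
These satisfy $\|\nabla^2f\,\zeta\|_*=\|\zeta\|$ and, by the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:cs}
|\ip\rho\zeta|\le\delta\|\rho\|_*\|\zeta\|,\qquad
\|C\T\xi\|_*^2\le\sum_i(\xi^i)^2/b''(y^i).
\end{equation}

\begin{lem}\label{lem:stage}
The following holds at every $z$, feasible or not.
\begin{itemize}
\item[i)] $c\min\{1,\delta\}^2I\preceq W\preceq KI$. In particular,
$|\rho|\le K\|\rho\|_*$.
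\item[ii)] Let $\|\zeta\|\le1/4$ and
$\rho=\nabla f(z+\zeta)-\nabla f(z)-\nabla^2f(z)\zeta$. Then
$|\ip\rho\zeta|\le\delta\|\zeta\|^2$. Moreover, with $\|\cdot\|_*$ and $\mu$
evaluated at $z+\zeta$, we have $\|\rho\|_*\le2\|\zeta\|^2$ and $\rho=C\T\xi$
with $|\xi^i|\le\mu^i$.
\item[iii)] If $\delta$ is replaced by $e^{-r}\delta$ with $0<r\le1/4$, then
$\|\cdot\|_*$ grows at most by the factor $2$, and $\nabla f(z)$ changes by a
vector whose new local norm is at most $2r\sqrt q\max_i\max\{1,-y^i\}$.
\end{itemize}
\end{lem}
\begin{proof}
i) The upper bound follows from $b''\le1$ and $\theta\delta\le2$. The two slacks
of a pair add up to at most $2M$, so one of them has
$b''(y^i)\ge\min\{1,\delta\}^2/M^2$. Now use $|Cz|\ge|z|/M$.

ii) Let $\Delta^i=-C^i\zeta/\delta$ and $\tau_i=|\Delta^i|\sqrt{b''(y^i)}$, so
that $\sum_i\tau_i^2\le\|\zeta\|^2$. Since $1/\sqrt{b''}$ is $1$-Lipschitz, the
ratio $b''(y^i+u\Delta^i)/b''(y^i)$ lies between $(1+u\tau_i)^{-2}$ and
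$(1-u\tau_i)^{-2}$ for $u\in[0,1]$. As $\ell$ is quadratic, integration over $u$
gives $\rho=C\T\xi$ with
\[
|\xi^i|\le\frac{\tau_i^2}{1-\tau_i}\sqrt{b''(y^i)}
\le2\tau_i^2\sqrt{b''(y^i+\Delta^i)} .
\]
The first inequality yields
$|\ip\rho\zeta|\le\delta\sum_i\tau_i^3/(1-\tau_i)\le\delta\|\zeta\|^2$. The
second one and~\eqref{eq:cs} yield the other claims.

iii) We have $b''(e^ry)\ge e^{-2r}b''(y)$, so the new matrix $W$ is at least
$e^{-2r}$ times the old one. Furthermore,
$|b'(e^ry)-b'(y)|\le(e^r-1)|y|b''(y)\le2r\max\{1,-y\}\sqrt{b''(e^ry)}$,
and~\eqref{eq:cs} applies.
\end{proof}

Let $\Phi$ be the largest value of $|\mu^i-\mu^{i'}|$ over all pairs $(i,i')$ of
opposite rows, i.e., the largest net force of the barrier. Put $\sigma=1/(2M)$
and $\hat\delta=\min\{\delta,1/\delta\}$.

\begin{lem}\label{lem:force}
Let all slacks of $\bar z$ be at least $\sigma$. Then, for every $z$,
\begin{gather}
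|C\T\mu|\le K\Phi,\qquad \delta\Phi\le K(1+|z|),\qquad
|z|\le K(1+\delta\Phi),\qquad -y^i\le\Phi,\label{eq:force}\\
\ip{C\T\mu}{z-\bar z}\ge c(\Phi+\delta\Phi^2)-K\hat\delta .\label{eq:coerc}
\end{gather}
If $\delta<\sigma/2$ and $\Phi\le1/2$, then all slacks of $z$ exceed $\delta$.
\end{lem}
\begin{proof}
Write the slacks of a pair as $h-\eta$ and $h+\eta$. Here $h\in[\sigma,M]$ does
not depend on $z$, and $\eta$ differs from $C^iz$ by a constant of modulus at
most $M$. The pair contributes $\phi(\eta)(C^i)\T$ to $C\T\mu$, where
$\phi=\mu^i-\mu^{i'}$ is odd and
\[
\phi'(\eta)=\delta^{-1}\big(b''((h-\eta)/\delta)+b''((h+\eta)/\delta)\big).
\]
Thus $0<\phi'\le2/\delta$ everywhere and $\phi'\ge1/\delta$ for $|\eta|\ge h$.
Consequently $\delta|\phi|/2\le|\eta|\le h+\delta|\phi|$, which
gives~\eqref{eq:force}.

On $|\eta|\le h-\sigma/2$ we also have $\phi'\le8\delta/\sigma^2$, and hence
$|\phi|\le K\hat\delta$. The value $\bar\eta$ belonging to $\bar z$ satisfies
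$|\bar\eta|\le h-\sigma$. For $|\eta|>h-\sigma/2$ we therefore get
\[
\phi(\eta)(\eta-\bar\eta)\ge|\phi|\,(|\eta|-h+\sigma)\ge c|\phi|(1+|\eta|).
\]
In both cases $\phi(\eta)(\eta-\bar\eta)\ge c(|\phi|+\delta\phi^2)-K\hat\delta$,
and summing over the pairs gives~\eqref{eq:coerc}. Finally, if
$s^i(z)\le\delta<\sigma/2$, then $\mu^i\ge1$ and $\mu^{i'}\le\delta/\sigma<1/2$,
so that $\Phi>1/2$.
\end{proof}

\subsection{Costates and Weighted Summation}

Suppose that $E\T\lambda_k-F_k\T\lambda_{k+1}=h_k$ for $k_1\le k<k_2$ and
$\lambda_{k_2}=0$. For a homogeneous sequence $e$, put
$p_k=\ip{\lambda_k}{Ee_k}$ and $p_{k_2}=0$. Then
\begin{equation}\label{eq:flux}
p_k-p_{k+1}=\ip{h_k}{e_k}.
\end{equation}
Summing this identity along the sequences from A2 shows that
\begin{equation}\label{eq:costate}
|\lambda_k|\le M\sum_{j\ge k}\gamma^{j-k}|h_j| .
\end{equation}
The next lemma turns such relations into estimates that are local in time.

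\begin{lem}\label{lem:sum}
Let $P_k,S_k\ge0$ for $k_1\le k<k_2$, let $p_{k_1}=p_{k_2}=0$, and let $R\ge1$.
Assume that
\begin{equation}\label{eq:sum}
P_k\le p_k-p_{k+1}+S_k,\qquad |p_k|\le R\sum_j\gamma^{|j-k|}(P_j+S_j).
\end{equation}
Then $\sum_k\omega_kP_k\le3\sum_k\omega_kS_k$ for all positive weights with
$|\ln\omega_k-\ln\omega_{k-1}|\le\beta:=(1-\sqrt\gamma)/(8R)$.
\end{lem}
\begin{proof}
We have $|\omega_k-\omega_{k-1}|\le2\beta\omega_k$. Since
$\gamma e^\beta\le\sqrt\gamma$, we also have
$\sum_k\omega_k\gamma^{|j-k|}\le2\omega_j/(1-\sqrt\gamma)$. Summation by parts
gives
\[
\sum_k\omega_k(P_k-S_k)\le\sum_{k_1<k<k_2}(\omega_k-\omega_{k-1})p_k
\le\tfrac12\sum_j\omega_j(P_j+S_j).\qedhere
\]
\end{proof}

\section{Main Results}

We first define the scheme and a notion of centered plans. We then show that
centered plans are feasible at the near end of the horizon, and that one Newton
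step restores centeredness after each shift.

\subsection{Barrier Functions Graded Along the Horizon}

Given an accuracy $\varepsilon\in(0,1/2]$, set
\begin{equation}\label{eq:par}
\ud=\theta\varepsilon,\quad a=\theta^4\varepsilon^\kappa,\quad r=\theta a,\quad
L=\Big\lceil\frac2a\ln\frac1{\ud}\Big\rceil,\quad
N=2L+1+\Big\lceil\frac1r\ln\frac1{\theta\ud}\Big\rceil .
\end{equation}
At time $t$, stage $k$ has the relaxation parameter
\[
\delta_k^t=\ud\,\exp\big(r\,(k-t-2L)_+\big).
\]
The barrier weight $\delta_k^t/\theta$ thus equals $\varepsilon$ on the first
$2L+1$ stages of the horizon and grows geometrically afterwards. On the last
stage, $1/\theta\le\delta_{t+N-1}^t\le2/\theta$. The \emph{plan} $z^t$ consists
of the stages $k\in I_t=\{t_+,\dots,t+N-1\}$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} For $t=-N+1,-N+2,\dots$:
\begin{enumerate}
\item Form the warm start $\tilde z$ on $I_t$. Keep $\tilde z_k=z_k^{t-1}$ for
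$k<t+N-1$, and for $k=t+N-1$ append
$\tilde z_k=(F_{k-1}z_{k-1}^{t-1}+v_{k-1},0)$. In the first step, use
$\tilde z_0=(x(0),0)$.
\item Among all nominal trajectories on $I_t$ with $Ez_{t_+}=x(t_+)$, let $z^t$
minimize
\begin{equation}\label{eq:lq}
\sum_{k\in I_t}\bigg[\ell_k(z_k)+\frac{\delta_k^t}{2\theta}\sum_{i=1}^q
\Big(\frac{s_k^i(z_k)}{\max\{s_k^i(\tilde z_k),\delta_k^t\}}-2\Big)^2\bigg].
\end{equation}
\item If $t\ge0$, apply the input part of $z_t^t$, so that $z(t)=z_t^t$.
\end{enumerate}
\hrule\medskip

Up to a constant and the factor $\theta$, the function~\eqref{eq:lq} is the
second-order Taylor model of $\sum_kf_k(z_k;\delta_k^t)$ at $\tilde z$. Step~2 is
therefore one full Newton step, and it is always well defined by
Lemma~\ref{lem:stage}\,i). The steps $t<0$ form the start-up. They are carried
out before the first input is applied and use only data available at time $0$.

For the analysis, let $\lambda_k^t$, $k\in I_t$, be the costates of Step~2. With
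$\zeta^t=z^t-\tilde z$ and $\lambda^t_{t+N}=0$, they satisfy
\begin{equation}\label{eq:newton}
\nabla f_k(\tilde z_k;\delta_k^t)+\nabla^2f_k(\tilde z_k;\delta_k^t)\zeta_k^t
=E\T\lambda_k^t-F_k\T\lambda_{k+1}^t .
\end{equation}
We extend the plan into the past by $z_k^t=z(k)$ and $\lambda_k^t=\lambda_k^k$
for $0\le k<t$, and define the residuals
\[
\rho_k^t=\nabla f_k(z_k^t;\delta_k^t)-E\T\lambda_k^t+F_k\T\lambda_{k+1}^t,
\qquad 0\le k<t+N .
\]
For $l\in\mathbb Z$, let $\wn\rho^2=\sum_{k\in I_t}e^{-2a|k-l|}\|\rho_k\|_*^2$,
and define $\wn\zeta$ in the same way with $\|\zeta_k\|$. The plan is perturbed
by the disturbance at the near end and by the grading beyond the first $2L$
stages. Both effects decay with distance, which is expressed by the envelope
\[
\Theta(j)=\max\big\{\theta e^{-aj_+},\,e^{-a(2L-j)_+}\big\}\le1 .
\]
It satisfies $\Theta(j\pm1)\le e^a\Theta(j)$, $\Theta(0)=\theta$, and
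$\Theta(L)\le\ud^2$.

\begin{defn}
The plan at time $t$ is \emph{centered} if
\begin{itemize}
\item[\textbf{C1}:] $\wn{\rho^t}\le\theta\,\Theta(l-t)$ for all $l\in\mathbb Z$;
\item[\textbf{C2}:] for each $k\in I_t$, $\rho_k^t=C_k\T\xi$ for some $\xi$ with
$|\xi^i|\le\mu_k^i$;
\item[\textbf{C3}:] $|\rho_k^t|\le\theta^{3/2}$ for $0\le k<t$.
\end{itemize}
The local norms and $\mu_k$ are evaluated at $(z_k^t,\delta_k^t)$.
\end{defn}
Up to and including Theorem~\ref{thm:perf}, we assume that
\begin{equation}\label{eq:w}
|w(k)|\le\theta^3\varepsilon=\theta^2\ud\qquad\text{for all }k .
\end{equation}

\subsection{Properties of Centered Plans}

The current state may be arbitrarily close to the boundary of the feasible set as
far as we know at this point, so A3 cannot be applied to the plan alone. We
apply it to the past and the plan together. In this subsection, we drop the
superscript $t$.

\begin{lem}\label{lem:apriori}
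If the plan at time $t$ is centered, then for $0\le k<t+N$
\[
\Phi_k+|\lambda_k|\le K(\theta+\hat\delta_k),\qquad |z_k|\le K .
\]
Moreover, all slacks of $z_k$ exceed $\delta_k$ whenever $\delta_k\le\theta$.
\end{lem}
\begin{proof}
For each $0\le k<t$, add to $\bar z$ the sequence from A2 that starts in $w(k)$
at stage $k+1$. By~\eqref{eq:w}, the result, again called $\bar z$, has slacks of
at least $\sigma$. The difference $\Delta=z-\bar z$ is homogeneous with
$E\Delta_0=0$. Put $h_k=\nabla f_k(z_k;\delta_k)-\rho_k$ and
$p_k=\ip{\lambda_k}{E\Delta_k}$. By C1 and C3, $|\rho_k|\le K\theta$. Together
with~\eqref{eq:force} and $\theta\delta_k\le2$, this gives
\[
|\Delta_k|\le K(1+\delta_k\Phi_k),\qquad |h_k|\le K(\theta+\Phi_k).
\]
By convexity,
$\ip{\nabla\ell_k(z_k)}{\Delta_k}\ge\ip{\nabla\ell_k(\bar z_k)}{\Delta_k}
\ge-K|\Delta_k|$. Hence~\eqref{eq:flux} and~\eqref{eq:coerc} yield
\[
p_k-p_{k+1}\ge c(\Phi_k+\delta_k\Phi_k^2)-K\hat\delta_k
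-K\theta(1+\delta_k\Phi_k).
\]
Young's inequality and $\delta_k\theta^2\le2\theta$ now give the first condition
in~\eqref{eq:sum} with $P_k=\frac c2(\Phi_k+\delta_k\Phi_k^2)$ and
$S_k=K(\theta+\hat\delta_k)$. By~\eqref{eq:costate},
\[
|p_k|\le K\sum_{j\ge k}\gamma^{j-k}(1+\delta_k\Phi_k)(\theta+\Phi_j).
\]
For $j\ge k$ we have $\delta_k\le\delta_j$ and therefore
$\delta_k\Phi_k(\theta+\Phi_j)\le\delta_k\Phi_k^2+\delta_j\Phi_j^2+\theta$. Thus
the second condition holds with $R=K$.

Apply Lemma~\ref{lem:sum} with $\omega_k=e^{-\beta|k-l|}$. Since
$S_k\le e^{r|k-l|}S_l$ and $r\le\beta/2$ for small $\theta$, we obtain
$P_l\le KS_l$. This bounds $\Phi_l$. The bounds on $\lambda_l$ and $z_l$ follow
from~\eqref{eq:costate} and~\eqref{eq:force}. If $\delta_k\le\theta$, then
$\Phi_k\le K\theta\le1/2$, and the last part of Lemma~\ref{lem:force} applies.
\end{proof}

In case P3, we also need to know that the plan stays away from the constraints
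that are clearly inactive at the optimum.

\begin{lem}\label{lem:close}
In case P3, let the plan at time $t$ be centered. If $\delta_k\le\theta^3$ and
$s_k^i(z_k^*)>1/M$, then $s_k^i(z_k)\ge\sigma$.
\end{lem}
\begin{proof}
Put $\Delta_k=z_k-z_k^*$ and $p_k=\ip{\lambda_k/\theta-\lambda_k^*}{E\Delta_k}$
for $0\le k<t+N$, and $p_{t+N}=0$. We verify~\eqref{eq:sum} with
\[
P_k=|\Delta_k|^2/M,\qquad S_k=K(\theta^{1/2}+\theta^{-2}\delta_k),\qquad
R=K\theta^{-1/4}.
\]
By Lemma~\ref{lem:apriori}, $P_k\le K$ and $|p_k|\le K/\theta$ for all $k$. This
settles the stages with $\delta_k>\theta$.

If $\delta_k\le\theta$, then $s_k(z_k)>0$ and $\mu_k^is_k^i(z_k)=\delta_k$. Let
$\mu'=(\mu_k-\xi)/\theta$, with $\xi$ from C2 for $k\in I_t$ and $\xi=0$ for past
stages. Then $0\le\mu'\le2\mu_k/\theta$. Subtracting the optimality conditions of
$z^*$, and using C3 and~\eqref{eq:w} for past stages, we get
\[
p_k-p_{k+1}\ge\Delta_k\T Q_k\Delta_k
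+\ip{\mu'-\mu_k^*}{s_k(z_k^*)-s_k(z_k)}-K\theta^{1/2}.
\]
The inner product is at least $-\ip{\mu'}{s_k(z_k)}\ge-2q\delta_k/\theta$, which
gives the first condition. Since $|\lambda_k|\le K\theta$, we also have
$|p_k|\le K|\Delta_k|\le K\theta^{-1/4}(P_k+\theta^{1/2})$, which gives the
second.

Now $\beta=c\theta^{1/4}\ge2r$, and Lemma~\ref{lem:sum} with
$\omega_k=e^{-\beta|k-l|}$ gives $P_l\le K\theta^{-1/4}S_l$. For
$\delta_l\le\theta^3$ this is at most $K\theta^{1/4}$, so that
$|C_l\Delta_l|\le\sigma$ for small $\theta$.
\end{proof}

\subsection{Locality of the Newton Step}

The barrier weights differ by many orders of magnitude along the horizon. A small
residual at the far end could therefore, in principle, cause a step that is large
in the much finer norm of the near end. The next lemma excludes this. It is the
only result whose proof distinguishes the three cases.

\begin{lem}\label{lem:local}
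Let the plan at time $t-1$ be centered or empty, and evaluate Hessians and local
norms at $(\tilde z_k,\delta_k^t)$. Let $\zeta$ be homogeneous on $I_t$ with
$E\zeta_{t_+}=0$, let $\pi_{t+N}=0$, and let
\[
E\T\pi_k-F_k\T\pi_{k+1}=h_k:=\varrho_k+\nabla^2f_k\,\zeta_k,\qquad k\in I_t .
\]
Then $\wn\zeta\le\sqrt3\,\wn\varrho$ for all $l\in\mathbb Z$.
\end{lem}
\begin{proof}
Write $\delta_k=\delta_k^t$ and put $p_k=\ip{\pi_k}{E\zeta_k}$,
$P_k=\frac12\delta_k\|\zeta_k\|^2$, and $S_k=\frac12\delta_k\|\varrho_k\|_*^2$.
By~\eqref{eq:flux} and~\eqref{eq:cs},
\begin{equation}\label{eq:incr}
|p_k-p_{k+1}-2P_k|\le P_k+S_k ,
\end{equation}
which gives the first condition in~\eqref{eq:sum}. We claim that the second holds
with $R=K\theta^{-3}\varepsilon^{-\kappa}$. The lemma then follows from
Lemma~\ref{lem:sum} with $\omega_k=e^{-2a|k-l|}/\delta_k$, because
$2a+r\le3\theta^4\varepsilon^\kappa\le\beta$ for small $\theta$.

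Since $\|h_j\|_*\le\|\varrho_j\|_*+\|\zeta_j\|$, we have
\begin{equation}\label{eq:prod}
\delta_k\|\zeta_k\|\,\|h_j\|_*\le K(P_k+P_j+S_j)
\qquad\text{if }\delta_k\le2\delta_j .
\end{equation}
Let $\chi_k=|W_k^{-1}|^{1/2}$, so that $|\zeta_k|\le\chi_k\delta_k\|\zeta_k\|$.
From $|p_k|\le|\pi_k||\zeta_k|$, \eqref{eq:costate}, and~\eqref{eq:prod}, we get
\begin{equation}\label{eq:chi}
|p_k|\le K\chi_k\sum_{j\ge k}\gamma^{j-k}(P_j+S_j).
\end{equation}
In case P1, Lemma~\ref{lem:stage}\,i) gives $\chi_k\le K/(\theta\varepsilon)$. In
case P2, $W_k\succeq\theta\ud I/M$ gives $\chi_k\le K/(\theta\sqrt\varepsilon)$.
This proves the claim in these two cases.

In case P3, the bound~\eqref{eq:chi} suffices if $\delta_k>\theta^3/4$. Suppose
next that $\delta_k\le\theta^3/2$ and $k\ge t_++\nu$. As $e^{\nu r}\le2$, the
stages $k-\nu\le j<k+\nu$ belong to $I_t$ and to the previous plan, with
$\delta_j^{t-1}\le\theta^3$ and $\delta_k/2\le\delta_j\le2\delta_k$. Take $e$
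from Assumption~\ref{ass:reg} with $\xi=E\zeta_k$. Telescoping gives
$p_k=\sum_j\ip{h_j}{e_j}$. By Lemma~\ref{lem:close}, every constraint with
$C_j^ie_j\ne0$ has a slack of at least $\sigma$ at $\tilde z_j$. Therefore
\[
e_j\T W_je_j\le K(\theta\delta_j+\delta_j^2)|\zeta_k|^2
\le K\theta\delta_k|\zeta_k|^2\le K\delta_k^2\|\zeta_k\|^2 ,
\]
and~\eqref{eq:prod} yields $|p_k|\le K\sum_{k-\nu\le j<k+\nu}(P_j+S_j)$. Finally,
if $\delta_k\le\theta^3/4$ and $k<t_++\nu$, this estimate applies to
$p_{t_++\nu}$, and at most $\nu$ applications of~\eqref{eq:incr} transfer it to
$p_k$.
\end{proof}

\subsection{Closed-Loop Constraint Satisfaction}

We can now state the first main result.

\begin{thm}\label{thm:feas}
Let Assumption~\ref{ass:main} and one of the cases P1--P3 hold. There is a
$\bar\theta>0$, depending only on $M,\gamma,q$, such that the following is true
for all $\theta\in(0,\bar\theta]$, all $\varepsilon\in(0,1/2]$, and all
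disturbances with $|w(k)|\le\theta^3\varepsilon$. Every plan of Algorithm~1 with
the parameters~\eqref{eq:par} is centered, and the closed loop satisfies
\[
C_k^iz(k)<d_k^i-\theta\varepsilon\qquad\text{for all }k\ge0,\ i=1,\dots,q .
\]
\end{thm}
\begin{proof}
The last statement follows from centeredness and Lemma~\ref{lem:apriori}. We
prove centeredness by induction, starting from the empty plan at time $-N$. Let
the plan at time $t-1$ be centered. Equip the warm start with the costates
$\lambda^{t-1}$, extended by $\lambda_{t+N}^{t-1}=0$, and let $\tilde\rho$ be its
residual on $I_t$ for the parameters $\delta_k^t$.

i) \emph{The warm start.} The residual $\tilde\rho$ is the sum of three parts.
The first is the old residual. By C1 and Lemma~\ref{lem:stage}\,iii), its
weighted norm is at most $2\theta\Theta(l-t+1)\le4\theta\Theta(l-t)$.

The second part is caused by the change of $\delta_k$, which occurs only for
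$k\ge t+2L$. By~\eqref{eq:force} and Lemma~\ref{lem:apriori}, $-y^i\le K$. Each
such stage thus contributes a local norm of at most $Kr$, and the weighted norm
is at most $Kra^{-1/2}e^{-a(t+2L-l)_+}\le K\theta\Theta(l-t)$.

The third part is the residual $\nabla f_k(\tilde z_k;\delta_k^t)$ of the new
stage $k=t+N-1$. Here $|\tilde z_k|\le K$ and $\delta_k^t\ge1/\theta$.
By~\eqref{eq:force} and Lemma~\ref{lem:stage}\,i), its local norm is at most
$K\theta$, and $e^{-a|k-l|}\le\Theta(l-t)$. Altogether,
$\wn{\tilde\rho}\le K\theta\Theta(l-t)$.

ii) \emph{The step.} Put $\pi^t=\lambda^t-\lambda^{t-1}$. By~\eqref{eq:newton},
$E\T\pi_k^t-F_k\T\pi_{k+1}^t=\tilde\rho_k+\nabla^2f_k\,\zeta_k^t$ on $I_t$. The
step $\zeta^t$ is homogeneous. Its initial state is $w(t-1)$ if $t\ge1$ and zero
otherwise. Let $e$ be the sequence from A2 with the same initial state.
By~\eqref{eq:w}, $\|e_k\|\le K\theta^2\gamma^{k-t}$, and hence
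$\wn e\le K\theta^2e^{-a|l-t|}\le K\theta\Theta(l-t)$. Applying
Lemma~\ref{lem:local} to $\zeta^t-e$ with
$\varrho_k=\tilde\rho_k+\nabla^2f_k\,e_k$ gives
\begin{equation}\label{eq:step}
\wn{\zeta^t}\le K\theta\,\Theta(l-t).
\end{equation}
Taking $l=k$ and using~\eqref{eq:costate}, we obtain
\begin{equation}\label{eq:point}
\|\zeta_k^t\|+|\pi_k^t|\le K\theta\,\Theta(k-t),\qquad k\in I_t .
\end{equation}

iii) \emph{The new plan.} For small $\theta$, all $\|\zeta_k^t\|$ are at most
$1/4$. By~\eqref{eq:newton}, the residuals $\rho_k^t$, $k\in I_t$, are the
remainders from Lemma~\ref{lem:stage}\,ii). This gives C2 as well as
$\wn{\rho^t}\le K\theta^2\Theta(l-t)$, which implies C1. If $t\ge1$, the newest
past residual is $\rho_{t-1}^t=\rho_{t-1}^{t-1}+F_{t-1}\T\pi_t^t$. Its Euclidean
norm is at most $K\theta\Theta(0)=K\theta^2\le\theta^{3/2}$. The older past
residuals do not change, so C3 holds. No constant in this argument depends on
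$t$, $\varepsilon$, or $\theta$, which completes the induction.
\end{proof}

The relaxation is used at both ends of the horizon. At the far end, it lets a
violated constraint enter with a small residual. At the near end, it bounds the
curvature, and Lemma~\ref{lem:apriori} shows afterwards that it was never active
along the closed loop. A relaxation parameter proportional to $\varepsilon$
suffices. By comparison, the sublevel set condition in~\cite{fe} requires a
quantity of order $\varepsilon\ln(1/\delta)$ to dominate a cost level.

\subsection{Closed-Loop Performance and Robustness}

In the middle of the constant part of the schedule, the Newton steps are
negligible. The stages passing through this position provide a certificate of
near-optimality.

\begin{thm}\label{thm:perf}
Under the assumptions of Theorem~\ref{thm:feas}, the horizon satisfies
$N\le K_\theta\,\varepsilon^{-\kappa}\ln(1/\varepsilon)$, and
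\[
\mathcal R_T\le K_\theta\big(\varepsilon\,(T+N)+1\big)\qquad
\text{for all }T\ge1 .
\]
\end{thm}
\begin{proof}
The bound on $N$ follows from~\eqref{eq:par}. Write $f_k=f_k(\cdot\,;\ud)$.

i) \emph{The certificate.} For $k\ge0$, put $\hat z_k=z_k^{k-L}$ and
$\hat\lambda_k=\lambda_k^{k-L}$. By C1, \eqref{eq:point}, and
$\Theta(L)\le\ud^2$,
\begin{equation}\label{eq:cert}
|\nabla f_k(\hat z_k)-E\T\hat\lambda_k+F_k\T\hat\lambda_{k+1}|
=|\rho_k^{k-L}+F_k\T\pi_{k+1}^{k+1-L}|\le K\ud^2 .
\end{equation}
Define $D_k(z)=f_k(z)-f_k(\hat z_k)-\ip{\nabla f_k(\hat z_k)}{z-\hat z_k}\ge0$.

ii) \emph{A Lyapunov argument.} For $t\ge-L$, let
$Y_t=\sum_{k=t_+}^{t+L}D_k(z_k^t)$. The last summand vanishes, and $Y_{-L}=0$.
For $t>-L$, convexity gives
\[
Y_t-Y_{t-1}+D_{t-1}(z(t-1))\le\sum_{k=t_+}^{t+L-1}
\ip{\nabla f_k(z_k^t)-\nabla f_k(\hat z_k)}{\zeta_k^t},
\]
where the term $D_{t-1}$ is absent for $t\le0$. Express both gradients through
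their costates and residuals. The costate terms telescope, and
$\lambda_{t+L}^t=\hat\lambda_{t+L}$. By Lemma~\ref{lem:apriori}, \eqref{eq:w},
Lemma~\ref{lem:stage}\,ii), and~\eqref{eq:cert}, the right-hand side is thus at
most
\begin{equation}\label{eq:three}
K\ud+\ud\sum_{k=t_+}^{t+L-1}\|\zeta_k^t\|^2
+K\ud^2\sum_{k=t_+}^{t+L-1}|\zeta_k^t| .
\end{equation}
We have $\sum_{j=0}^L\Theta(j)\le K/a$. Since $L\ge2/a$, we also have
$\sum_{l=t}^{t+L}e^{-2a|k-l|}\ge c/a$ for $t\le k\le t+L$. Summing the square
of~\eqref{eq:step} over $l=t,\dots,t+L$ therefore shows that the first sum
in~\eqref{eq:three} is at most $K$. By Lemma~\ref{lem:stage}\,i),
$|\zeta_k^t|\le K\|\zeta_k^t\|$ on these stages, so the second sum is at most
$K/a\le K_\theta/\ud$. Summing over $t=-L+1,\dots,T$ gives
\begin{equation}\label{eq:breg}
\sum_{k=0}^{T-1}D_k(z(k))\le K_\theta\,\ud\,(T+L).
\end{equation}

iii) \emph{Comparison.} Let $z'$ attain $J_T^*$. Fix $k<T$ and drop it from the
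notation, with $z=z(k)$. The slacks of $z$ and $\hat z$ exceed $\ud$ by
Lemma~\ref{lem:apriori}. With $\tau_i=s^i(z)/s^i(\hat z)$ and
$D^\ell=\frac\theta2(z-\hat z)\T Q(z-\hat z)$, we therefore have
$D(z)=D^\ell+\ud\sum_i(\tau_i-1-\ln\tau_i)$. Convexity of $\ell$ and $s(z')\ge0$
give
\[
\theta\big(\ell(z)-\ell(z')\big)
\le D^\ell+\theta\ip{\nabla\ell(\hat z)}{z-z'}
\le D^\ell+\ud\sum_i\tau_i+\ip{\nabla f(\hat z)}{z-z'} .
\]
Since $\tau\le2(\tau-1-\ln\tau)+2$ for $\tau>0$, the first two terms on the right
add up to at most $2D(z)+2q\ud$. The sequence $z(k)-z_k'$ is bounded and
homogeneous, and $\hat\lambda$ is bounded. By~\eqref{eq:cert}, the inner products
thus sum to at most $K+K\ud^2T$. Together with~\eqref{eq:breg}, this proves the
theorem.
\end{proof}

In cases P2 and P3, strong convexity also gives
$\sum_{k<T}|z(k)-z_k'|^2\le2M\mathcal R_T$. The closed loop thus follows the
optimal trajectory with a long-run mean square error of order $\varepsilon$.

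Disturbances beyond the bound~\eqref{eq:w} can be passed to an auxiliary
feedback, as in tube MPC~\cite{mayne}. Note that $w(k)$ is known once $x(k+1)$
has been measured.

\begin{cor}
Let the assumptions of Theorem~\ref{thm:feas} hold, except for the bound on $w$.
Let gains $G_k$ with $|G_k|\le M$ be known such that the $j$-step transition
matrices of $A_k+B_kG_k$ have norm at most $M\gamma^j$. Run Algorithm~1 on a copy
$z^c=(x^c,u^c)$ of~\eqref{eq:sys} that starts in $x(0)$ and whose disturbance is
the projection of $w(k)$ onto the ball of radius $\theta^3\varepsilon$. Apply
$u=u^c+G_k(x-x^c)$ to the plant. Then, for every disturbance sequence,
\[
C_t^iz(t)<d_t^i-\theta\varepsilon
+K\sum_{k<t}\gamma^{t-k}\big(|w(k)|-\theta^3\varepsilon\big)_+ .
\]
\end{cor}
\begin{proof}
Theorem~\ref{thm:feas} applies to $z^c$. The error $x-x^c$ starts at zero, evolves
with $A_k+B_kG_k$, and is driven by a vector of norm
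$(|w(k)|-\theta^3\varepsilon)_+$.
\end{proof}

\section{Example and Numerical Aspects}

\subsection{An Example That Limits Every Controller}

Table~\ref{tab} expresses Theorem~\ref{thm:perf} in terms of the horizon. The
following elementary example shows that its first two rates are limited by
information and not by computation. For the third case, an exponential lower
bound is known already without constraints~\cite{li}.

\begin{table}[ht]
\centering
\caption{Long-run excess cost per sample, for fixed $\theta$ and some $c_\theta>0$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Case & Horizon $N$ & One Newton step & Any controller, worst case\\
\midrule
P1 & $O(\varepsilon^{-1}\ln(1/\varepsilon))$ & $O(N^{-1}\ln N)$ & $\Omega(N^{-1})$\\
P2 & $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ & $O(N^{-2}\ln^2N)$ & $\Omega(N^{-2})$\\
P3 & $O(\ln(1/\varepsilon))$ & $O(e^{-c_\theta N})$ & cf.~\cite{li}\\
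\bottomrule
\end{tabular}
\end{table}

\begin{prop}\label{prop:lower}
Consider any deterministic controller with preview $N$ that satisfies the
constraints, and let $T$ be a multiple of $N+1$. There are instances with $w=0$
that satisfy Assumption~\ref{ass:main} with $M=2$, $\gamma=1/2$, and $q=6$, one
in case P1 with $\mathcal R_T\ge T/(N+1)$ and one in case P2 with
$\mathcal R_T\ge T/(2(N+1)^2)$.
\end{prop}
\begin{proof}
Let $x(0)=0$, $|x|\le1$, and $0\le u^1,u^2\le1$. Divide time into periods with
positions $0,\dots,N$. The successor state is $x+u^1-u^2$, except at position
$N$, where it is zero. The stage cost is $\frac m2|z|^2$ with $m\in\{0,1\}$, plus
$u^1+u^2$ at the positions $1,\dots,N-1$, plus $gx$ at position $N$. Here
$g=\pm1$ is an independent fair sign in each period. Assumption~\ref{ass:main}
holds with $\bar z_k=(0,\frac12,\frac12)$.

In each period, the controller pays at least $|x_N-x_1|+gx_N\ge gx_1$. This has
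mean zero, since $x_1$ is chosen before $g$ is revealed. A clairvoyant controller
moves to $x_1=-g\xi$, stays there, and pays $\frac m2(N+1)\xi^2-\xi$. Take
$\xi=1$ for $m=0$ and $\xi=1/(N+1)$ for $m=1$. The bounds then hold in
expectation, and hence for some choice of signs.
\end{proof}

A loss proportional to the tolerated disturbance is unavoidable as well. Consider
$x(k+1)=u(k)+w(k)$ with $|x|\le1$, $|u|\le2$, and $\ell(z)=\frac12|z|^2-4x$. A
controller that is safe for all $|w|\le\bar w$ must keep $u\le1-\bar w$, so its
regret for $w=0$ is at least $2\bar w(T-1)$.

\subsection{Numerical Aspects}

Problem~\eqref{eq:lq} is a linear-quadratic tracking problem without inequality
constraints. One Riccati recursion solves it with an operation count that is
linear in $N$ and independent of the data~\cite{rao}. The start-up costs $N-1$
further recursions and replaces the search for a feasible point.

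The powers of $\theta$ in~\eqref{eq:par} were chosen to keep the proofs short.
The resulting constants are very conservative, and the theorems should be read as
statements about the dependence on $\varepsilon$ and $N$. We have not carried out
a numerical study.

\section{Conclusion}

When relaxed barrier functions are graded along the horizon, the receding horizon
itself performs the interior-point continuation. For uniformly stabilizable and
uniformly strictly feasible linear problems with bounded, previewed data, one
linear-quadratic solve per sample then enforces hard constraints. It also attains
the best possible worst-case performance up to logarithmic factors, with no
restriction on how fast the data vary.

It remains open whether the logarithms can be removed, whether the grading can be
adapted on-line so that $M$, $\gamma$, and the case need not be known, and how far
the results extend to inexact forecasts and nonlinear dynamics.

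\end{document}
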